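\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{charter}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nonsep}{\mathcal{N}}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}

\title{The coloring bound on the size of integer programming formulations
is computable but can be exponentially weak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Kober and Weltge (2021) bounded the dimension of the EU council's voting rules by the chromatic number of a finite hypergraph.
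For a finite, full-dimensional, lattice-convex set $X\subseteq\Z^d$, the same method bounds the least number $\rc(X)$ of real linear inequalities whose integer solutions are the points of $X$.
Averkov, Hojny, and Schymura (2021) showed that the best bound $\chi(X)$ of this kind can be off by one, and left open whether it can be computed.

We show that $\chi(X)$ is computable, and we determine how weak it can be.
The largest value of $\rc(X)$ among sets with $\chi(X)\le k$ is $2^{\Theta(k\log k)}$.
For every fixed $\varepsilon>0$, there are sets with $\rc(X)\ge(1-\varepsilon)d$ and $\chi(X)=O(\log d)$.
In contrast, for the winning coalitions of a simple game without veto players, the bound loses at most a factor of $O(\log d)$.
\end{abstract}

\section{Introduction}

An integer programming formulation describes a set of integer points by linear inequalities.
Throughout this paper, $X\subseteq\Z^d$ denotes a set that is finite, full-dimensional, and \emph{lattice-convex}, i.e., $X=\conv(X)\cap\Z^d$.
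A \emph{relaxation} of $X$ is a system of linear inequalities with real coefficients whose integer solutions are exactly the points of $X$.
Following Kaibel and Weltge~\cite{KW}, the least number of inequalities in a relaxation is called the \emph{relaxation complexity} $\rc(X)$.
Its counterpart in social choice theory is the dimension of a simple game, for which the inequalities only have to classify $0/1$-vectors correctly.

The standard lower bounds on both quantities are coloring arguments: color each infeasible point by an inequality that it violates, and exhibit sets of points that cannot be monochromatic.
Jeroslow~\cite{Jeroslow} and Kaibel and Weltge~\cite{KW} obtained exponential bounds from cliques of such pairs.
Kurz and Napel~\cite{KN} used a clique to prove that the voting rules of the EU council (with the 2014 population data) have dimension at least $7$.
Kober and Weltge~\cite{KoberWeltge} passed from cliques to hypergraphs of \emph{non-separable sets} and reached $8$, which Ley, Merkert, and Strautz~\cite{LMS} have since shown to be the exact value.
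As observed in~\cite{KoberWeltge}, this method always suffices in principle, because the dimension of a simple game equals the chromatic number of a finite hypergraph.

We study how strong the method is for integer programming formulations, where infinitely many points have to be cut off.
Let $\chi(X)$ be the largest lower bound that a finite family of non-separable sets can give.
This number agrees with the parameter $\rc_\square(X)$ of Averkov, Hojny, and Schymura~\cite{AHS}, and it is easy to see that
\begin{equation}\label{eqSandwich}
	\chi(X)\le\rc(X)\le\chi(X)+d+1 .
\end{equation}
Weltge~\cite{Weltge} asked whether the first inequality is always an equality.
This was refuted in~\cite{AHS} by means of the simplex $\Delta_d\coloneqq\{0,e_1,\dots,e_d\}$, which satisfies $\chi(\Delta_4)=4$ and $\rc(\Delta_4)=5$.
We are not aware of a larger gap in the literature.
The same paper gives a sequence of computable numbers that eventually equals $\chi(X)$, and points out that computing $\chi(X)$ would require a criterion for when to stop.
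Our first result provides one.

\begin{thm}\label{thmCompute}
	There is an algorithm that, given a finite, full-dimensional, lattice-convex set $X$, computes $\chi(X)$ and a finite family of non-separable sets that certifies this bound.
	Moreover, $X$ has a relaxation with $\rc(X)$ inequalities whose coefficients are algebraic numbers.
\end{thm}

Rational numbers do not suffice in the second statement, as shown by Aprile, Averkov, Di Summa, and Hojny~\cite{AADH}.
In fact, rational relaxations always need $d+1$ inequalities, whereas Averkov, Keil, and Weltge~\cite{AKW} recently proved $\rc(\Delta_d)=O(\log d)$.
One might therefore hope that $\chi(X)$ is close to the truth once arbitrary real coefficients are allowed.
Our main result shows that it is not, and determines the worst case.

\begin{thm}\label{thmGap}
	Among finite, full-dimensional, lattice-convex sets, the following holds.
	\begin{enumerate}
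		\item[(a)] For every $\varepsilon\in(0,1)$ and every sufficiently large $d$, there is a set $X\subseteq\Z^d$ with $\chi(X)=O(\varepsilon^{-1}\log d)$ and $\rc(X)\ge(1-\varepsilon)d$.
		\item[(b)] The maximum of $\rc(X)$ over all sets $X$ of any dimension with $\chi(X)\le k$ is $2^{\Theta(k\log k)}$.
	\end{enumerate}
\end{thm}

Thus, the additive term in~\eqref{eqSandwich} is asymptotically optimal.
On the way, we determine the order of $\chi(\Delta_d)$, which was known to lie between $\log_2\log_2 d$ and $O(\log d)$, see~\cite{AHS,AKW}.

\begin{thm}\label{thmSimplex}
	We have $\chi(\Delta_d)=\Theta(\log d/\log\log d)$.
	The lower bound holds for every finite, full-dimensional, lattice-convex subset of $\Z^d$.
\end{thm}

The sets that we construct for Theorem~\ref{thmGap} do not consist of $0/1$-vectors.
For voting rules, the method performs much better.

\begin{thm}\label{thmGames}
	Let $X$ be the set of characteristic vectors of the winning coalitions of a simple game with $d\ge2$ members, none of which has a veto.
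	Then $\rc(X)=O(\chi(X)\log d)$ and $\rc(X)=O(\chi(X)^2\log\chi(X))$.
\end{thm}

Some loss is unavoidable even here.
The rule that tolerates one dissenting member yields a copy of $\Delta_d$, and $\rc(\Delta_d)=\Omega(\log d)$ by a result of Averkov and Schymura~\cite{AS}.
By Theorem~\ref{thmSimplex}, the ratio $\rc(X)/\chi(X)$ is $\Omega(\log\log d)$ for this game.

\paragraph{Outline.}
In Section~\ref{secStrategy} we express $\chi(X)$ as the least number of lexicographic inequalities that describe $X$.
Section~\ref{secConstruction} contains our examples and their lexicographic descriptions, and in Section~\ref{secLower} we show that ordinary inequalities cannot imitate these descriptions.
The matching bounds and Theorem~\ref{thmGames} are derived in Section~\ref{secUpper}.
Theorem~\ref{thmCompute} is proved in Section~\ref{secCompute}.

\section{Strategy}\label{secStrategy}

We write $[n]\coloneqq\{1,\dots,n\}$, and $\lin(Y)$ for the linear space spanned by the differences of points in $Y$.
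The first definition transfers the notions of~\cite{KoberWeltge} from coalitions to integer points.

\begin{definition}
	A finite set $\nonsep\subseteq\Z^d\setminus X$ is \emph{non-separable} if every linear inequality that is valid for $X$ is satisfied by some point of $\nonsep$, or equivalently, if $\conv(\nonsep)$ meets $\conv(X)$.
	A \emph{$k$-cover} of a family of non-separable sets consists of $k$ sets that have the same union as the family and contain none of its members.
	By $\chi(X)$ we denote the least $k$ such that every finite family of non-separable sets has a $k$-cover.
\end{definition}

To bound $\chi(X)$ from above, we have to handle all finite families at once.
This is the purpose of the next notion.

\begin{definition}
	A \emph{lexicographic inequality} $h\succeq0$ is given by a finite sequence $h=(h^1,\dots,h^p)$ of real affine functions.
	A point $x$ satisfies it if $h(x)=0$ or the first non-zero entry of $h(x)$ is positive.
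	A \emph{description} of a set of integer points is a system of lexicographic inequalities that has exactly this set of integer solutions.
\end{definition}

The solution set of a lexicographic inequality is convex, so every set with a description is lattice-convex.
The proof of the following lemma uses the classical lexicographic separation of convex sets, see, e.g.,~\cite{MS}.

\begin{lemma}\label{lemLex}
	The following statements are equivalent.
	\begin{enumerate}
		\item[(a)] $\chi(X)\le k$.
		\item[(b)] For every finite $Y\subseteq\Z^d\setminus X$, there are $k$ linear inequalities valid for $X$ such that each point of $Y$ violates one of them.
		\item[(c)] $X$ has a description with $k$ lexicographic inequalities.
	\end{enumerate}
\end{lemma}
\begin{proof}
	To derive (b) from (c), replace each sequence $h$ by the function $\sum_j\delta^jh^j$.
	If $\delta>0$ is small, then at each point of $X\cup Y$ its sign is that of the first non-zero entry of $h$.
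	To derive (a) from (b), let $Y$ be the union of the given family.
	The $k$ subsets of $Y$ that violate the individual inequalities form a $k$-cover.

	Now assume (a).
	Every finite subset of $\Z^d\setminus X$ has a $k$-coloring without monochromatic non-separable sets, and by compactness so does $\Z^d\setminus X$.
	The convex hull of each color class is then disjoint from $\conv(X)$.
	It remains to see that for disjoint convex sets $C,D$ there is a sequence of affine functions whose first non-zero entry is positive on $C$ and negative on $D$.
	If one of the sets is empty, a constant function will do.
	Otherwise, choose a non-constant affine function $h^1$ that is non-negative on $C$ and non-positive on $D$, and continue by induction on the dimension within the hyperplane $h^1=0$.
\end{proof}

Statement (b) shows that $\chi(X)$ is the parameter of~\cite{AHS}.
It also yields~\eqref{eqSandwich}: enclose $X$ in a simplex, and let $Y$ consist of the other integer points of this simplex.

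The difference between $\chi(X)$ and $\rc(X)$ is thus the difference between lexicographic and ordinary inequalities.
We will detect it with two classical facts, Dirichlet's approximation theorem and Khinchine's flatness theorem, see~\cite{Barvinok,Schrijver}.
\begin{itemize}
	\item[(D)] Let $V$ be a rational linear subspace, $v\in V$, and $\delta>0$. For infinitely many positive integers $t$, there is an integer vector in $V$ within distance $\delta$ of $tv$.
	\item[(F)] For every $n$ there is a number $W(n)$ with the following property. If $1\le n'\le n$ and $K\subseteq\R^{n'}$ is a non-empty open convex set without integer points, then there is a non-zero $c\in\Z^{n'}$ with $|c\cdot(x-y)|\le W(n)$ for all $x,y\in K$.
\end{itemize}
Fact (F) is often stated for bounded sets only.
The general case follows by exhausting $K$ with bounded sets that contain a fixed ball, since the ball leaves only finitely many candidates for $c$.

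\section{Our Constructions}\label{secConstruction}

Many of our lexicographic inequalities come in pairs.
For affine functions $g_j$ and sequences of affine functions $f_j$, the expression
\[
	(g_1,\pm f_1,g_2,\pm f_2,\dots)\succeq0
\]
stands for the two inequalities obtained by taking all upper or all lower signs.
Together, they say that the first non-zero entry, if there is one, carries no symbol $\pm$ and is positive.
We identify $\{x\in\Z^{d+1}:\sum_l x_l=1\}$ with $\Z^d$ by dropping a coordinate, which turns the set of unit vectors into $\Delta_d$.

\paragraph{The simplex.}
A lexicographic inequality can be used again as long as all entries read so far vanish.
The following description takes advantage of this.

\begin{lemma}\label{lemSimplex}
	If $d<s!$, then $\Delta_d$ has a description with $2s$ inequalities.
	In particular, $\chi(\Delta_d)=O(\log d/\log\log d)$.
\end{lemma}
\begin{proof}
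	By restricting to a coordinate subspace, it suffices to treat $d=s!-1$.
	We use one variable $x_\pi$ for each permutation $\pi$ of $[s]$, where $\sum_\pi x_\pi=1$.
	For $i,t\in[s]$, let $x^{i,t}$ be the list of all $x_\pi$ with $\pi(t)=i$, and let $z_{i,t}$ be their sum.
	For each $i\in[s]$ we impose
	\[
		(z_{i,1},\pm x^{i,1},z_{i,2},\pm x^{i,2},\dots,z_{i,s},\pm x^{i,s})\succeq0 .
	\]
	At the unit vector $e_\pi$, the first non-zero entry is $z_{i,t}=1$ with $t=\pi^{-1}(i)$, so $e_\pi$ is a solution.

	Conversely, let $x$ be an integer solution, and suppose that all permutations in its support start with the same values $i_1,\dots,i_{t-1}$.
	If $i$ is one of these values, then $x^{i,t}=0$.
	For every other $i$, all entries before $z_{i,t}$ vanish.
	Hence $z_{i,t}\ge0$, and $z_{i,t}=0$ implies $x^{i,t}=0$.
	Since the integers $z_{1,t},\dots,z_{s,t}$ add up to $1$, exactly one of the lists $x^{i,t}$ is non-zero.
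	So the permutations in the support also agree at position $t$.
	By induction, $x$ is a unit vector.
\end{proof}

\paragraph{The set for Theorem~\ref{thmGap}(a).}
Let $r\coloneqq\lceil1/\varepsilon\rceil$, let $d$ be large, and set
\[
	m\coloneqq\lceil d/(2r)\rceil,\qquad n\coloneqq d-m-2r+1 .
\]
Fix an integer $N>2W(n)$ and put $q\coloneqq N^2+N+1$.
For $j\in[n-1]$, consider the vectors
\[
	\alpha_j\coloneqq(N+1)e_j+qe_{j+1},\qquad \beta_j\coloneqq Ne_j+qe_{j+1}
\]
in $\Z^n$, each of which has coprime entries, and the set
\[
	Y_j\coloneqq\{\alpha_j,\beta_j\}\cup\{\alpha_j+\alpha_l,\ \beta_j+\beta_l : 1\le l<j,\ l\equiv j \bmod 2\}.
\]
Partition the odd numbers in $[n-1]$ into $r$ non-empty groups of size at most $m$, and do the same with the even numbers.
Call the groups $J_1,\dots,J_{2r}$, and let $\iota(j)\in[m]$ be the position of $j$ within its group.
We work in the lattice
\[
	\Big\{(w,z,x)\in\Z^{\{0,\dots,2r\}}\times\Z^m\times\Z^n : \textstyle\sum_\rho w_\rho=\sum_l z_l=1\Big\},
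\]
which we identify with $\Z^d$.
Let $A_0$ be a copy of $\Delta_{m-1+n}$ in the lattice of pairs $(z,x)$, and define
\[
	A_\rho\coloneqq\bigcup_{j\in J_\rho}\{e_{\iota(j)}\}\times Y_j\quad(\rho\in[2r]),\qquad
	A\coloneqq\bigcup_{\rho=0}^{2r}\{e_\rho\}\times A_\rho .
\]
The part $A_0$ only serves to make $A$ full-dimensional.

\begin{lemma}\label{lemA}
	The set $A$ has a description with $O(r\log d)$ inequalities.
\end{lemma}
\begin{proof}
	It suffices to describe each $A_\rho$ with $O(\log d)$ inequalities.
	Indeed, we can then impose $w\ge0$ and put the entry $1-w_\rho$ in front of every inequality for $A_\rho$.
	For $A_0$ we use Lemma~\ref{lemSimplex}.

	Fix $\rho\ge1$, and let $I$ consist of all numbers in $[n-1]$ that have the same parity as those in $J_\rho$.
	For $l\in I$, define linear functions $a_l,b_l$ of $x$ by
	\[
		x_le_l+x_{l+1}e_{l+1}=a_l\alpha_l+b_l\beta_l .
	\]
	Set $\zeta_l\coloneqq z_{\iota(l)}$ for $l\in J_\rho$ and $\zeta_l\coloneqq0$ for $l\in I\setminus J_\rho$.
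	Below, $(\cdots)_l$ denotes concatenation over all $l\in I$ in \emph{decreasing} order.
	We list the inequalities together with their consequences for an integer solution.
	\begin{itemize}
		\item[(i)] Using Lemma~\ref{lemSimplex}, we require $z$ to be a unit vector.
		With one pair of the form $(\pm f)\succeq0$, we set to zero all coordinates of $z$ outside $\iota(J_\rho)$ and all coordinates of $x$ outside $I\cup(I+1)$.
		Then $\zeta=e_j$ for some $j\in J_\rho$.
		\item[(ii)] We require $(\pm(a_l+b_l-\zeta_l),\ \zeta_l,\ \pm a_l)_l\succeq0$.
		This says that $a_l=b_l=0$ for all $l>j$, and that $a_j+b_j=1$.
		\item[(iii)] We require $(a_l)_l\succeq0$ and $(b_l)_l\succeq0$, which gives $a_j,b_j\ge0$.
		Since $x_j=N+a_j$ is an integer, $(a_j,b_j)$ equals $(1,0)$ or $(0,1)$.
		\item[(iv)] For each of the $O(\log n)$ binary digits $t$, let $\sigma_t(l)\coloneqq1$ if digit $t$ of $l$ is one, and $\sigma_t(l)\coloneqq-1$ otherwise.
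		We require
		\[
			\Big(\textstyle\sum_{l:\,\sigma_t(l)=-1}\zeta_l,\ (\sigma_t(l)\,a_l)_l\Big)\succeq0,
		\]
		and the same with $b$ in place of $a$.
		Then $a_j=0$ implies $a=0$.
		Otherwise, the largest $l$ with $a_l\ne0$ satisfies $l<j$ and, by (iii), $a_l>0$.
		Since $l<j$, some digit has $\sigma_t(j)=1$ and $\sigma_t(l)=-1$, and its inequality is violated.
		In the same way, $b_j=0$ implies $b=0$.
		\item[(v)] So one of $a,b$ is zero, and the other is an integer vector because each $\alpha_l$ and $\beta_l$ has coprime entries.
		Hence, we may use Lemma~\ref{lemSimplex} to require that the integer vector $a+b-\zeta$ is zero or a unit vector.
	\end{itemize}
	As $a+b-\zeta$ vanishes at all positions $l\ge j$, we obtain $x\in Y_j$.

	Conversely, consider a point of $A_\rho$ with $\zeta=e_j$.
	One of $a,b$ is zero, and the other is $e_j$ or $e_j+e_l$ with $l<j$.
	This gives (i), (ii), (iii), and (v).
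	In (iv), the first entry is $1$ if $\sigma_t(j)=-1$.
	If $\sigma_t(j)=1$, then the sequence is zero or its first non-zero entry is the entry $1$ belonging to $j$.
\end{proof}

\paragraph{The set for Theorem~\ref{thmGap}(b).}
Now let $n\ge2$ be arbitrary, and for each $i\in[3]$ let $f^i_1,\dots,f^i_n$ be a basis of the linear forms on $\R^n$.
For $b\in\Z_{\ge0}^3$ with $|b|\coloneqq b_1+b_2+b_3\le n-1$, define
\begin{align*}
	E_b&\coloneqq\{y\in\R^n : f^i_l(y)=0\text{ for all } i\in[3],\ l\le b_i\},\\
	T_b&\coloneqq\{a\in\Z^3 : a\ge b,\ |a|=n-1\}.
\end{align*}
We call $T_b$ a \emph{triangle} of \emph{size} $n-|b|$, and we write $T\coloneqq T_0$.
Note that $|T|=n(n+1)/2$.
For generic forms we have $\dim E_b=n-|b|$, so $E_a$ is a line for every $a\in T$.
Ardila and Billey~\cite{AB} determined the dependencies among these lines.
\begin{itemize}
	\item[(AB)] For generic forms and every $I\subseteq T$, the lines $E_a$ with $a\in I$ are linearly independent if and only if $|I\cap T_b|\le n-|b|$ holds for every triangle $T_b$.
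\end{itemize}
Since genericity only excludes a proper algebraic subset, we can choose such forms with integer coefficients.
For $a\in T$, let $p_a$ be a generator of the lattice $E_a\cap\Z^n$, and set
\[
	B\coloneqq\{(0,0)\}\cup\{(e_a,\sigma p_a) : a\in T,\ \sigma\in\{-1,0,1\}\}\subseteq\Z^T\times\Z^n .
\]
By (AB), the $n$ vectors $p_a$ with $a_1=0$ are independent, so $B$ is full-dimensional.

\begin{lemma}\label{lemB}
	If $n(n+1)/2<s!$, then $B$ has a description with $2s+8$ inequalities.
\end{lemma}
\begin{proof}
	Denote the variables by $(z,y)$.
	With $2s$ inequalities we require $z$ to be zero or a unit vector.
	Let $z^i_c$ be the sum of all $z_a$ with $a_i=c$, and impose
	\[
		(z^i_0,\pm f^i_1(y),z^i_1,\pm f^i_2(y),\dots,z^i_{n-1},\pm f^i_n(y))\succeq0\qquad\text{for } i\in[3].
	\]
	These six inequalities say that $y=0$ if $z=0$, and that $y\in E_a$ if $z=e_a$.
	Finally, pick a linear form $g$ that vanishes at no $p_a$, and add the two inequalities $\pm g(y)\le\sum_a|g(p_a)|\,z_a$.
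\end{proof}

\section{Proof that no small relaxations exist}\label{secLower}

A relaxation with few inequalities contains many lines.
In both examples, we will find a line near which the relaxation has infinitely many integer points.

\begin{lemma}\label{lemLowerA}
	With $n$ as in the definition of $A$, we have $\rc(A)\ge n-2$.
\end{lemma}
\begin{proof}
	Suppose that a relaxation has fewer than $n-2$ inequalities.
	Then all of them are constant along some direction $(0,0,v)$ with $v\ne0$ and $v_1=v_n=0$.
	Let $j$ be the largest index with $v_j\ne0$.
	The space $\lin(Y_j)$ is spanned by $e_j=\alpha_j-\beta_j$ and the vectors $e_l,e_{l+1}$ with $l<j$ and $l\equiv j\bmod2$.
	So it is a coordinate subspace that contains $v$.

	Fix $w$ and $z$ at the values that belong to $Y_j$.
	The resulting slice of the relaxation contains $K\coloneqq\conv(Y_j)+\R v$, which is a full-dimensional subset of $\aff(Y_j)$.
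	If the relative interior of $K$ contained an integer point, then by (D) it would contain infinitely many.
	Hence it contains none, and (F) yields a non-zero integer vector $c\in\lin(Y_j)$ such that $c\cdot x$ varies by at most $W(n)$ on $K$.
	In particular, $c\cdot v=0$.

	Let $l<j$ have the same parity as $j$.
	Both $\alpha_l$ and $\beta_l$ are differences of points in $Y_j$, and therefore
	\[
		|c_l|=|c\cdot\alpha_l-c\cdot\beta_l|\le2W(n)<N
		\qquad\text{and}\qquad
		|Nc_l+qc_{l+1}|=|c\cdot\beta_l|<N .
	\]
	Since $q>N^2+N$, this forces $c_{l+1}=0$ and then $c_l=0$.
	Thus, $c$ is a non-zero multiple of $e_j$, and $c\cdot v=0$ contradicts $v_j\ne0$.
\end{proof}

For large $d$ we have $n-2\ge d-d/(2r)-2r-2\ge(1-\varepsilon)d$.
Together with Lemma~\ref{lemA}, this proves Theorem~\ref{thmGap}(a).

For the set $B$, we first record a consequence of (AB).

\begin{lemma}\label{lemTriangles}
	Every $F\subseteq T$ can be covered by triangles $T_b$ of total size at most $n$ such that each corresponding space $E_b$ lies in the span of $\{p_a:a\in F\}$.
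\end{lemma}
\begin{proof}
	Let $I\subseteq F$ index a basis of this span, and call $T_b$ \emph{full} if $|I\cap T_b|=n-|b|$.
	In this case, the vectors $p_a$ with $a\in I\cap T_b$ span $E_b$.
	Every $a\in F$ lies in a full triangle: take $T_a$ if $a\in I$, and apply (AB) to $I\cup\{a\}$ otherwise.

	Suppose that two full triangles $T_b,T_{b'}$ meet, and let $b\vee b'$ and $b\wedge b'$ be the componentwise maximum and minimum.
	Their intersection is $T_{b\vee b'}$, and their union is contained in $T_{b\wedge b'}$.
	By (AB),
	\[
		|I\cap T_{b\wedge b'}|\ge(n-|b|)+(n-|b'|)-(n-|b\vee b'|)=n-|b\wedge b'|,
	\]
	so $T_{b\wedge b'}$ is full as well.
	Hence, the inclusion-wise maximal full triangles are disjoint, and their sizes add up to $|I|\le n$.
\end{proof}

\begin{lemma}\label{lemLowerB}
	With $n$ as in the definition of $B$, we have $\rc(B)\ge\sqrt{n/2}-1$.
\end{lemma}
\begin{proof}
	Suppose that $h_1\ge0,\dots,h_k\ge0$ is a relaxation with $k(k+1)\le n/2$.
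	Let $\lambda_i(y)\coloneqq h_i(0,y)-h_i(0,0)$ and $F_i\coloneqq\{a\in T : h_i(e_a,0)=0\}$.
	Since both points $(e_a,\pm p_a)$ belong to $B$, we have $\lambda_i(p_a)=0$ for all $a\in F_i$.
	Cover each $F_i$ as in Lemma~\ref{lemTriangles}.
	Then $\lambda_i$ vanishes on $E_b$ for every triangle $T_b$ in the cover of $F_i$.

	In every triangle $T_b$ of these $k$ covers, and also in $T=T_0$, mark all points $a$ with $a_1<b_1+k$.
	The number of points marked in a triangle is at most $k$ times its size.
	So at most $k(k+1)n<|T|$ points are marked, and there is an unmarked point $a\in T$.
	The vector $a'\coloneqq a-(k,0,0)$ is non-negative, and $\dim E_{a'}=k+1$.
	If $a\in F_i$, then $a$ lies in a triangle $T_b$ of the cover of $F_i$.
	As $a$ is unmarked, we have $a'\ge b$, and so $\lambda_i$ vanishes on $E_{a'}\subseteq E_b$.

	Choose a non-zero $v\in E_{a'}$ at which all $k$ forms $\lambda_i$ vanish.
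	By (D), infinitely many integer vectors $y\in E_{a'}$ are as close to the line $\R v$ as we wish.
	They satisfy $h_i(e_a,y)=0$ if $a\in F_i$, and $h_i(e_a,y)>0$ otherwise.
	This contradicts the finiteness of $B$.
\end{proof}

Given a large number $k$, let $s\coloneqq\lfloor(k-8)/2\rfloor$ and $n\coloneqq\lfloor\sqrt{s!}\rfloor$.
Lemmas~\ref{lemB} and~\ref{lemLowerB} give $\chi(B)\le k$ and $\rc(B)=2^{\Omega(k\log k)}$, which is the lower bound in Theorem~\ref{thmGap}(b).

\section{Proof that the gap cannot be larger}\label{secUpper}

In view of~\eqref{eqSandwich} and Lemma~\ref{lemSimplex}, the next lemma completes the proofs of Theorem~\ref{thmGap}(b) and Theorem~\ref{thmSimplex}.
For ordinary inequalities, bounds of this type are obtained in~\cite{Weltge,AS} by grouping the points of $X$ according to their tight inequalities.
We will group the points repeatedly and use a potential to limit the number of rounds.

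\begin{lemma}\label{lemDimension}
	If $\chi(X)\le k$, then $d+1\le(k+1)^{2k+1}$.
\end{lemma}
\begin{proof}
	Let $h_1\succeq0,\dots,h_k\succeq0$ be a description of $X$.
	We append the constant function $1$ to each $h_i$, which does not change the solutions.
	For a non-empty set $Y\subseteq X$, let $g_i$ be the first entry of $h_i$ that does not vanish identically on $Y$.
	Then $g_i\ge0$ on $Y$, and
	\begin{equation}\label{eqInside}
		\text{every integer point of $\aff(Y)$ with $g_1,\dots,g_k>0$ belongs to $X$.}
	\end{equation}
	Let $C(Y)$ be the set of all $i$ such that $g_i>0$ on all of $Y$, and let $G\coloneqq(g_i)_{i\in C(Y)}$.
	The potential
	\[
		\Phi(Y)\coloneqq2\,(k-|C(Y)|)+\dim G(\aff(Y))
	\]
	is an integer between $0$ and $2k$.
	We show by induction on $\Phi(Y)$ that $Y$ contains at most $(k+1)^{\Phi(Y)+1}$ affinely independent points.
	For $Y=X$, this yields the lemma.

	Suppose first that $C(Y)=[k]$.
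	If $\dim Y>k$, then all $g_i$ are constant along some non-zero $v\in\lin(Y)$.
	Starting from any point of $Y$, (D) and~\eqref{eqInside} then give infinitely many points of $X$.
	So $\dim Y\le k$, as required.

	Otherwise, $Y$ is the union of the sets $Y_i\coloneqq\{y\in Y:g_i(y)>0\}$ with $i\notin C(Y)$ and the set $Y'$ of remaining points.
	These are at most $k+1$ sets, so it suffices to show that each non-empty one has a smaller potential than $Y$.
	For every non-empty $Z\subseteq Y$ we have $C(Z)\supseteq C(Y)$, and the functions $g_i$ with $i\in C(Y)$ are the same for $Z$ as for $Y$.
	Each new index raises the dimension term by at most one, and hence
	\[
		\Phi(Y)-\Phi(Z)\ge|C(Z)\setminus C(Y)|+\dim G(\aff(Y))-\dim G(\aff(Z)).
	\]
	For $Z=Y_i$, the right-hand side is positive since $i\in C(Y_i)\setminus C(Y)$.

	For $Z=Y'\ne\emptyset$, it remains to exclude that $G(\aff(Y'))=G(\aff(Y))$.
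	Assume that this holds, pick $x\in Y'$, and let $u\coloneqq\sum_{y\in Y}(y-x)$.
	There is a vector $v\in\lin(Y')$ with $G(x+v)=G(x+u)$.
	By (D), for infinitely many positive integers $t$ we find an integer vector $v_t\in\lin(Y')$ so close to $tv$ that $x_t\coloneqq x+tu-v_t$ satisfies $g_i(x_t)>0$ for all $i\in C(Y)$.
	For $i\notin C(Y)$, the function $g_i$ vanishes on $\aff(Y')$, and so $g_i(x_t)=t\sum_{y\in Y}g_i(y)>0$.
	Thus, the points $x_t$ are distinct, and they belong to $X$ by~\eqref{eqInside}.
	This is impossible since $X$ is finite.
\end{proof}

For simple games, we replace the enclosing simplex in the proof of~\eqref{eqSandwich} by a possibly unbounded polyhedron with finitely many integer points.
We combine the rationally independent coefficients used in~\cite{KW,AHS,AADH} with random hashing, as is common in group testing.

\begin{proof}[Proof of Theorem~\ref{thmGames}]
	Replacing $x$ by $\mathbf 1-x$, we may assume that $X\subseteq\{0,1\}^d$ is closed under changing ones to zeros.
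	As no member has a veto, $X$ contains $\Delta_d$.
	Let $x^*\in X$ have the largest number $s$ of ones.
	The $s$ points $x^*-2e_l$ with $x^*_l=1$ are not in $X$, but the midpoint of any two of them is.
	Therefore, $s\le\chi(X)$.

	Choose $t\coloneqq\lceil2\log_2d\rceil$ maps $[d]\to[4s]$ independently and uniformly at random.
	A single map takes at most $s$ values on a fixed set of size $3s$ with probability at most $\binom{4s}{s}4^{-3s}\le4^{-s}$.
	Since $d^{3s}4^{-st}<1$, we can fix the maps such that on every set of size $3s$ one of them takes more than $s$ values.
	Let $\theta_1,\dots,\theta_d\in(0,1)$ be linearly independent over $\Q$.
	Consider the inequalities
	\[
		\sum_{l\in[d]}x_l\le s,\qquad
		\sum_{l\in U}(1\pm\theta_l)\,x_l\ge0,\qquad
		0\le\sum_{l\in[d]}l^jx_l\le sd^j,
	\]
	where $U$ ranges over the fibers of the $t$ maps and $0\le j<3s$.
	These are $O(s\log d)$ inequalities, and they are valid for $X$.

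	Let $x$ be an integer solution.
	Its sum over each fiber $U$ is a non-negative integer.
	If this sum is zero, then $\sum_{l\in U}\theta_lx_l=0$, and so $x$ vanishes on $U$.
	Hence, each map takes at most $s$ values on the support of $x$, which therefore has fewer than $3s$ elements.
	For each such support, the corresponding columns of the Vandermonde matrix $(l^j)$ are linearly independent, so the last group of inequalities leaves finitely many choices for $x$.

	By Lemma~\ref{lemLex}, another $\chi(X)$ inequalities remove the integer solutions outside $X$.
	This proves the first bound.
	The second one follows since $\log d=O(\chi(X)\log\chi(X))$ by Lemma~\ref{lemDimension}.
\end{proof}

\section{Proof that the bound can be computed}\label{secCompute}

Lower bounds on $\chi(X)$ have finite certificates by definition.
We show that upper bounds have finite certificates as well.

We use the following consequences of the Tarski--Seidenberg theorem, see~\cite{BPR}.
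A first-order formula over $\R$ with rational coefficients defines a set that is semialgebraic over $\Q$, and membership of algebraic points in this set is decidable.
Moreover, every non-empty semialgebraic set that is defined with algebraic coefficients contains a point with algebraic coordinates.

The first ingredient is branching on flat directions, as in the algorithms of Lenstra~\cite{Lenstra} and of Khachiyan and Porkolab~\cite{KP}.

\begin{definition}
	Let $O\subseteq\R^d$ be the solution set of finitely many strict linear inequalities, and let $S$ be a possibly empty rational affine subspace.
	A \emph{refutation} of $(O,S)$ is a finite object of one of two forms:
	\begin{enumerate}
		\item the statement $O\cap S=\emptyset$, or
		\item a statement ``$|c\cdot x|\le M$ for all $x\in O\cap S$'' with $c\in\Z^d$ and $M\in\Z_{\ge0}$, together with refutations of $(O,\{x\in S:c\cdot x=j\})$ for all integers $j$ with $|j|\le M$.
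	\end{enumerate}
	It is \emph{correct} if all statements that occur in it are true.
\end{definition}

For a fixed refutation, correctness is a first-order condition with rational coefficients on the data of the strict inequalities.

\begin{lemma}\label{lemRefutation}
	The set $O\cap S$ contains no integer point if and only if $(O,S)$ has a correct refutation.
\end{lemma}
\begin{proof}
	A correct refutation clearly excludes integer points.
	For the converse, we use induction on $\dim S$ and may assume that $O\cap S\ne\emptyset$.
	If $S$ contains no integer point, then there is a $c\in\Z^d$ such that $c\cdot x$ has a constant non-integer value on $S$, see~\cite[Section~4.1]{Schrijver}.
	Branching on $c$ then leads to empty subspaces only.
	Otherwise, $\dim S\ge1$, and we apply (F) to the lattice $S\cap\Z^d$.
	This gives a $c\in\Z^d$ such that $c\cdot x$ is bounded on $O\cap S$ and not constant on $S$.
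	All resulting branches have a smaller dimension.
\end{proof}

A description may rely on equations that have no integer solutions because their coefficients are irrational.
The second ingredient allows us to pass to algebraic coefficients without creating such solutions.

\begin{lemma}\label{lemSpecialize}
	Let $\Sigma\subseteq\R^p$ be semialgebraic over $\Q$ and let $\theta\in\Sigma$.
	Then there is a point $\theta'\in\Sigma$ with algebraic coordinates such that $c\cdot\theta'\ne0$ for all $c\in\Q^p$ with $c\cdot\theta\ne0$.
\end{lemma}
\begin{proof}
	We may assume that $\theta$ is not algebraic.
	Add to the definition of $\Sigma$ finitely many equations that generate the ideal of rational polynomials vanishing at $\theta$.
	Then every $\theta'\in\Sigma$ defines a ring homomorphism $\Q[\theta]\to\R$ that maps $\theta$ to $\theta'$.
	Choose a transcendence basis $\tau$ of $\Q(\theta)$ among the coordinates of $\theta$.
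	The projection of $\Sigma$ onto these coordinates is semialgebraic over $\Q$ and contains $\tau$.
	Since no non-zero rational polynomial vanishes at $\tau$, it contains a neighborhood $U$ of $\tau$.

	Pick a non-zero $g\in\Q[\tau]$ such that all $g\theta_j$ are integral over $\Q[\tau]$.
	For $c\in\Q^p$ with $c\cdot\theta\ne0$, let $N_c\ne0$ be the norm of $g\,(c\cdot\theta)$ in the finite field extension $\Q(\theta)/\Q(\tau)$.
	The characteristic polynomial of $g\,(c\cdot\theta)$ has its coefficients in $\Q[\tau]$, because this ring is integrally closed.
	Hence $N_c\in\Q[\tau]$, and by the Cayley--Hamilton theorem $N_c$ is a multiple of $c\cdot\theta$ in $\Q[\theta]$.
	Moreover, $N_c=\det(\sum_jc_jM_j)$ for fixed matrices $M_j$ over $\Q(\tau)$.
	So the degrees of all polynomials $N_c$ are bounded by one number $D$.

	Choose an algebraic point $\tau'\in U$ such that each coordinate has degree greater than $D$ over the field generated by the preceding coordinates.
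	This is possible since such numbers exist and can be shifted by rationals.
	No non-zero rational polynomial of degree at most $D$ vanishes at $\tau'$.
	Let $\theta'\in\Sigma$ be an algebraic point that projects to $\tau'$.
	Its homomorphism maps $N_c$ to $N_c(\tau')\ne0$, and hence it maps the divisor $c\cdot\theta$ to $c\cdot\theta'\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCompute}]
	Fix an integer $R$ with $X\subseteq[-R,R]^d$, and consider any system of lexicographic inequalities.
	Its solutions outside this box are the union of finitely many \emph{cells}.
	A cell is obtained by choosing one of the inequalities $\pm x_l>R$ and, for each lexicographic inequality, either the position of its first non-zero entry or that all entries vanish.
	Thus, a cell is given by linear equations and strict linear inequalities.
	Let $S$ be the affine hull of the rational solutions of the equations, and let $O$ be the solution set of the strict inequalities.
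	The cell has the same integer points as $O\cap S$.
	By Lemma~\ref{lemRefutation}, the system is a description of $X$ if and only if
	\begin{itemize}
		\item[(i)] its integer solutions in the box are the points of $X$, and
		\item[(ii)] for each cell, the pair $(O,S)$ has a correct refutation.
	\end{itemize}

	Now take a description of $X$, let $\theta$ be the vector of all its coefficients including the constant terms, and fix correct refutations for its cells.
	Keeping the subspaces $S$ fixed, let $\Sigma$ be the set of all coefficient vectors for which (i) holds and these refutations remain correct.
	This set is semialgebraic over $\Q$ and contains $\theta$, so Lemma~\ref{lemSpecialize} provides an algebraic point $\theta'\in\Sigma$.

	We claim that the system with coefficients $\theta'$ also describes $X$.
	Otherwise, one of its cells contains an integer point $x$.
	Each equation of this cell, evaluated at $x$, has the form $c\cdot\theta'=0$ for an integer vector $c$, and hence it also holds for $\theta$.
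	So $x$ lies in the subspace $S$ of the original cell.
	It also satisfies the strict inequalities for $\theta'$, which contradicts the correctness of the refutation.

	Thus, every description can be made algebraic without changing the number or the lengths of its sequences.
	A relaxation is a description in which all sequences have length one, so this proves the second statement of the theorem.

	For a system with algebraic coefficients, we can compute the subspaces $S$ by expanding the equations in a $\Q$-basis of the field generated by the coefficients.
	We can also check (i) and the correctness of any proposed refutations.
	The algorithm now runs two enumerations in parallel.
	The first goes through all finite families of non-separable sets, which can be recognized by linear programming, and computes the size of a smallest cover of each.
	The second goes through all algebraic systems of lexicographic inequalities together with proposed refutations, and records the size of each system that passes the checks.
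	The first produces lower bounds on $\chi(X)$ and eventually reaches $\chi(X)$.
	By Lemma~\ref{lemLex} and the claim, the second produces upper bounds and eventually reaches $\chi(X)$ as well.
	The algorithm stops when the two bounds agree, and returns their common value and the family that attains it.
\end{proof}

\end{document}
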